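# The Exact Nash Welfare Price of Envy-Freeness for Divisible Goods under Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Nash social welfare must be given up in order to allocate divisible goods without envy among any number of budget-constrained agents. Valuations are additive, each good has the same cost for all agents, and goods may be left unallocated. When the budgets are equal, an envy-free allocation can always retain a $\rho^*$ fraction of the maximum Nash welfare, and no larger fraction can be guaranteed. The constant $\rho^*$ is defined by a differential equation. We prove that it lies between $0.85$ and $0.87$, and numerically it is about $0.857$. This case includes the random assignment problem in which agents may remain unassigned, and the guarantee can be approached in polynomial time. The same constant is optimal for ex-ante envy-free lotteries under arbitrary nonnegative valuations. When the budgets are arbitrary and the allocation is deterministic, the exact answer is $e^{-1/e}\approx0.692$: we construct instances in which no envy-free allocation improves on the known guarantee of competitive equilibria by more than an arbitrarily small amount.

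## 1 Introduction

When goods are divisible and valuations are additive, fairness and efficiency are not in conflict. The allocation that maximizes the Nash social welfare (NSW), the geometric mean of the agents' values, is a competitive equilibrium from equal incomes, and is therefore envy-free and Pareto-efficient [17]. This changes once there is a limit on how much an agent can hold. In the model of Wu et al. [18], every good has a cost, every agent has a budget, and an agent compares her bundle with those parts of the other bundles that she can afford. If all costs and budgets equal one, the divisible version of this model is the random assignment problem of Hylland and Zeckhauser [13], with the option of leaving an agent unassigned.

Garbea, Gkatzelis, and Tan [8] studied how much Nash welfare a fair allocation can retain under budgets, and closed with two questions. The first concerns indivisible goods, where a constant fraction is now known to be achievable [4, 14]. The second concerns divisible goods, and they illustrate it with two goods of unit cost and two agents of unit budget whose values are $(1,0)$ and $(0.6,0.4)$. Maximizing the NSW gives the first good to the first agent, whom the second agent then envies. Removing this envy reduces the NSW to roughly $0.918$ of the optimum. They ask what approximation envy-free allocations can achieve in general.

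A first answer follows from the work of Garg, Tao, and Végh [9], who show that competitive equilibria with concave utilities achieve an $e^{-1/e}\approx0.692$ fraction of the maximum NSW. As far as we know, this is the best existing guarantee even for the random assignment problem [10]. It is tight for equilibria, but an envy-free allocation need not be an equilibrium. In particular, it can discard goods. In this paper we close the gap between $0.692$ and $0.918$, both for equal and for arbitrary budgets. The two answers are different.

**Our Results.** In Section 3 we consider agents with equal budgets. We identify a constant $\rho^*\approx0.857$ such that every instance has an envy-free allocation with a $\rho^*$ fraction of the maximum NSW (Theorem 2), and we show that no larger constant has this property (Theorem 1). To go beyond $e^{-1/e}$ it is necessary to discard goods that some agent wants and has room for. Our procedure does so through a market in which an agent who spends more must leave more of her capacity empty. A single differential equation determines both the terms of this trade-off and the worst-case population of agents.

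This result has two further consequences. First, for equal budgets one can compute in polynomial time an exactly envy-free allocation that is Pareto-efficient up to a factor of $1.18$. For random assignment, exact efficiency together with envy-freeness is PPAD-hard [16], and the best previous factor we know of is $e^{1/e}\approx1.445$ [10]. Our improvement uses the option of leaving agents unassigned. Second, the argument applies to lotteries without any assumption of additivity. For arbitrary nonnegative valuations, any lottery over allocations can be made ex-ante envy-free by reassigning and discarding its bundles, while keeping a $\rho^*$ fraction of the NSW of the expected values. This is again optimal (Theorem 3).

In Section 4 we turn to deterministic allocations with arbitrary budgets, and show that the optimal fraction drops to exactly $e^{-1/e}$. The guarantee (Theorem 5) is essentially that of [9]. Our contribution is the matching impossibility for all envy-free allocations (Theorem 4), which arranges the agents on a tree so that discarding goods does not help. As a corollary, for indivisible goods, envy-freeness up to one good (EF1) cannot guarantee more than $e^{-1/e}$. The upper bound in [8] was $\sqrt{1/2}$.

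**Additional related work.** Barman et al. [3] compute allocations of divisible goods under budgets in which no agent envies another agent or the unallocated goods. Barman, Caragiannis, and Shyam [2] prove that envy-freeness can be combined with Pareto efficiency in this setting, and Cole and Tao [7] prove the analogous statement for lotteries. Tröbst and Vazirani [16] show that the maximum NSW random assignment is envy-free up to a factor of two.

For indivisible goods, Caragiannis et al. [5] use donations to obtain envy-freeness up to any good with half of the maximum NSW. Barman and Suzuki [4] extend this to subadditive valuations. Lim and Teh [14] give algorithmic versions under budgets, and show that one half is optimal for a variant of EF1 that is stronger than the one used here.

The idea of using discarded resources as a payment comes from mechanism design; see Hartline and Roughgarden [12], Cole et al. [6], and, for matching markets, Abebe et al. [1]. The proof of Theorem 1 uses the convexity and integration-by-parts arguments of single-parameter mechanism design [15].

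## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of divisible goods. Each good $g$ has a cost $c(g)\ge0$, and each agent $i$ has a budget $B_i>0$ and a value $v_i(g)\ge0$ for each good, with at least one of her values positive. A *bundle* is a vector $S\in[0,1]^M$, with cost $c(S)=\sum_gS_g\,c(g)$ and value $v_i(S)=\sum_gS_g\,v_i(g)$. As in [8], we let
$$v_i^{\max}(S)=\max\{v_i(S') : 0\le S'\le S,\ c(S')\le B_i\},$$
and we let $S_i^{\max}(S)$ be a bundle that attains this maximum. As the value of a linear program, $v_i^{\max}$ is concave and continuous in $S$. It is also monotone.

An *allocation* $\mathbf X=(X_1,\dots,X_n)$ consists of bundles whose sum is at most $1$ in every coordinate. It is *budget-feasible* if $c(X_i)\le B_i$ for all $i$. Whenever the agents have budgets, we consider only budget-feasible allocations.

**Definition 1.** An allocation $\mathbf X$ is *envy-free* if $v_i(X_i)\ge v_i^{\max}(X_k)$ for all $i,k\in N$.

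**Definition 2.** The Nash social welfare of $\mathbf X$ is $\mathrm{NSW}(\mathbf X)=\left(\prod_iv_i(X_i)\right)^{1/n}$. An allocation $\mathbf X$ is *$\rho$-efficient* if $\mathrm{NSW}(\mathbf X)\ge\rho\cdot\mathrm{NSW}(\mathbf O)$ for every budget-feasible allocation $\mathbf O$.

A $\rho$-efficient allocation is Pareto-efficient up to a factor of $1/\rho$, in the sense that no allocation multiplies every agent's value by more than $1/\rho$.

An *assignment instance* has $n$ goods, and all of its costs and budgets equal $1$. Its allocations are the *substochastic* matrices, that is, the nonnegative $n\times n$ matrices whose row sums and column sums are at most $1$. We write $x_i$ for the $i$-th row of a matrix $x$, $|y|$ for the sum of the coordinates of a vector $y$, and $\mathbf 1_j$ for the $j$-th unit vector.

We now define the constant $\rho^*$. For $\sigma\ge0$, let
$$\psi(\sigma)=\max_{p\ge0}\big(\ln(1+\sigma p)-p\big)=\begin{cases}0,&\sigma\le1,\\ \ln\sigma-1+1/\sigma,&\sigma\ge1.\end{cases}\tag{1}$$
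The maximum is attained at $p=0$ in the first case and at $p=1-1/\sigma$ in the second. The function $\psi$ is continuous and nondecreasing. For $\kappa>0$, let $H_\kappa$ be the solution of
$$H'(\sigma)=\kappa+\ln H(\sigma)-\psi(\sigma),\qquad H(0)=1,\tag{2}$$
on its maximal interval of existence within $[0,\infty)$. Since $H'\le\kappa+H$, this interval can end only by $H$ tending to $0$.

**Definition 3.** Let $\kappa^*$ be the infimum of all $\kappa>0$ such that $H_\kappa'(\sigma)\ge1$ for some $\sigma$, and let $\rho^*=e^{-\kappa^*}$.

The value $\kappa=1$ qualifies at $\sigma=0$, so $\kappa^*$ is finite. We will use the comparison principle for scalar differential equations: a positive function that satisfies the differential equation in (2) with "$\le$" and starts weakly below a solution stays weakly below it, and symmetrically for "$\ge$".

**Lemma 1.**

(a) If $\kappa>\kappa^*$, then $H_\kappa'(T)\ge1$ for some $T\ge0$.

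(b) If $0<\kappa<\kappa^*$, then $H_\kappa(T)=1$ for some $T>1$.

*Proof.* If $\kappa'>\kappa$, then $H_{\kappa'}\ge H_\kappa$ wherever $H_\kappa$ is defined, by comparison. By (2), also $H_{\kappa'}'\ge H_\kappa'$ there. This proves (a).

For (b), we first show that $H_\kappa'$ is negative somewhere. Suppose not, and choose $\delta>0$ such that $\kappa'=\kappa+\delta<\kappa^*$. Then $1\le H_\kappa\le H_{\kappa'}$, so both functions are defined on $[0,\infty)$. Since $\kappa'<\kappa^*$, we have $H_{\kappa'}(\sigma)\le1+\sigma$. The difference $\Delta=H_{\kappa'}-H_\kappa$ satisfies
$$\Delta'=\delta+\ln\frac{H_{\kappa'}}{H_\kappa}\ \ge\ \delta+\frac{\Delta}{H_{\kappa'}}\ \ge\ \delta+\frac{\Delta}{1+\sigma}.$$
Thus $\big(\Delta/(1+\sigma)\big)'\ge\delta/(1+\sigma)$, and so $\Delta(\sigma)\ge\delta(1+\sigma)\ln(1+\sigma)$. For large $\sigma$ this contradicts $\Delta(\sigma)\le1+\sigma$.

Hence $H_\kappa'(\tau)<0$ for some $\tau$. On $[0,1]$ we have $\psi=0$, so $H_\kappa$ is strictly increasing there. Therefore $H_\kappa(1)>1$ and $\tau>1$. While $H_\kappa$ decreases, the right-hand side of (2) decreases too, so $H_\kappa'\le H_\kappa'(\tau)<0$ from $\tau$ onward. It follows that $H_\kappa$ tends to $0$, and it takes the value $1$ at some $T>1$. ∎

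The next lemma is a calculation, which we defer to the appendix.

**Lemma 2.** $0.85<\rho^*<0.87$.

Both of our guarantees use a market with $n$ items in which all agents choose from the same menu. Let $\mathcal C$ be a compact set of triples $(\alpha,\beta,\gamma)$ with $\alpha,\beta\ge0$ and $\gamma>0$, and suppose that it contains $(0,1,1)$. At prices $p\in\mathbb R^n_{\ge0}$, the *menu* is
$$D(p)=\{y\in[0,1]^n:\ \alpha|y|+\beta\,(p\cdot y)\le\gamma\ \text{ for all }(\alpha,\beta,\gamma)\in\mathcal C\}.$$
In particular, $p\cdot y\le1$ for every $y\in D(p)$. These prices are artificial and are unrelated to the costs $c(g)$. The usual fixed-point argument gives an equilibrium.

**Lemma 3.** Let $f_1,\dots,f_n:[0,1]^n\to\mathbb R$ be continuous and concave. There are prices $p\ge0$ and vectors $x_1,\dots,x_n$ such that each $x_i$ maximizes $f_i$ over $D(p)$, and
$$\sum_ix_{ij}\le1\ \text{ for all }j,\qquad\sum_ip\cdot x_i=\sum_jp_j.\tag{3}$$

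*Proof.* The function $\varphi(p,y)=\max_{\mathcal C}\big(\alpha|y|+\beta\,(p\cdot y)\big)/\gamma$ is continuous, and it is convex and positively homogeneous in $y$. Since $D(p)=\{y\in[0,1]^n:\varphi(p,y)\le1\}$, the correspondence $D$ has nonempty, compact, convex values and a closed graph. It is also lower hemicontinuous: if $y\in D(p)$, then $y/\max\{1,\varphi(p',y)\}$ lies in $D(p')$ and tends to $y$ as $p'\to p$. By Berge's maximum theorem, the maximizers of $f_i$ over $D(p)$ form an upper hemicontinuous correspondence, whose values are nonempty, compact, and convex.

Add a player who chooses $p\in[0,n+1]^n$ to maximize $\sum_jp_j\left(\sum_ix_{ij}-1\right)$. By Kakutani's theorem, there is a point at which this player and all agents choose optimally. If $\sum_ix_{ij}>1$, then $p_j=n+1$, so $x_{ij}\le1/(n+1)$ for every $i$, a contradiction. If $\sum_ix_{ij}<1$, then $p_j=0$. Together these give (3). ∎

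## 3 Instances with Equal Budgets

When the budgets are equal, every allocated bundle is affordable for every agent, so envy-freeness means that $v_i(X_i)\ge v_i(X_k)$ for all $i$ and $k$. We begin with the impossibility result. In the instances that we use, the agents agree on the quality of each good, and differ only in how much they care about quality relative to quantity.

**Theorem 1.** For every $\varepsilon>0$, there is an assignment instance in which no envy-free allocation is $(\rho^*+\varepsilon)$-efficient. This holds even if the benchmark is restricted to allocations that give one whole good to each agent.

*Proof.* Fix $0<\kappa<\kappa^*$, write $H=H_\kappa$, and let $T>1$ satisfy $H(T)=1$, as in Lemma 1(b). Let $\mu$ be the probability density on $[0,T]$ that is proportional to $\exp\left(-\int_0^\sigma d\tau/H(\tau)\right)$, so that $\mu'=-\mu/H$. Choose $0=\sigma_0<\sigma_1<\dots<\sigma_n=T$ so that each interval $[\sigma_{i-1},\sigma_i]$ has probability $1/n$. Good $j$ has quality $q_j=\max\{0,1-1/\sigma_j\}$, and
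$$v_i(j)=1+\sigma_iq_j.$$
Let $\mathbf O$ give good $i$ to agent $i$. By (1),
$$\ln\mathrm{NSW}(\mathbf O)=\frac1n\sum_i\big(\psi(\sigma_i)+q_i\big).\tag{4}$$

Consider any envy-free allocation $x$ with positive NSW. Let $m_i=|x_i|\le1$ be the quantity and $s_i=q\cdot x_i\le1$ the total quality that agent $i$ receives. Her value is $u_i=m_i+\sigma_is_i$, and $\sum_is_i\le\sum_iq_i$. Define the piecewise linear function
$$G(\sigma)=\max\Big\{1,\ \max_k\,(m_k+\sigma s_k)\Big\}.$$

We first compare $G$ with $H$. Since $\ln G-\ln H\le(G-H)/H$, at all but finitely many points we have
$$\big[(\ln G-G')-(\ln H-H')\big]\mu\ \le\ \Big[\frac{G-H}{H}-(G-H)'\Big]\mu=-\big((G-H)\mu\big)'.$$
We have $G(0)=1=H(0)$ and $G(T)\ge1=H(T)$, so the integral of the right-hand side over $[0,T]$ is at most $0$. By (2), $\ln H-H'=\psi-\kappa$. Therefore
$$\int_0^T(\ln G)\,\mu\ \le\ \int_0^TG'\mu+\int_0^T\psi\,\mu-\kappa.\tag{5}$$

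We now bound each of these integrals. Suppose that $\sigma<\sigma_i$ and that $k$ attains the inner maximum in $G(\sigma)$. Then $m_k+\sigma s_k\ge m_i+\sigma s_i$, while envy-freeness gives $m_i+\sigma_is_i\ge m_k+\sigma_is_k$. Adding the two inequalities shows that $s_k\le s_i$. So $G'\le s_i$ on $(\sigma_{i-1},\sigma_i)$, and
$$\int_0^TG'\mu\le\frac1n\sum_is_i\le\frac1n\sum_iq_i.$$
Since $\psi$ is nondecreasing, $\int_0^T\psi\,\mu\le\frac1n\sum_i\psi(\sigma_i)$. Finally, $G\ge1$ everywhere and $G\ge u_i$ on $[\sigma_i,\sigma_{i+1}]$, so
$$\int_0^T(\ln G)\,\mu\ \ge\ \frac1n\sum_{i<n}\ln u_i.$$
Substituting these bounds into (5), and using (4) and $u_n\le1+T$, we get
$$\ln\mathrm{NSW}(x)\ \le\ \ln\mathrm{NSW}(\mathbf O)-\kappa+\frac{\ln(1+T)}n.$$
The theorem follows by choosing $\kappa$ close to $\kappa^*$ and then choosing $n$ large. ∎

Before matching this bound, we observe that any procedure that does so has to waste goods. The example is of the same kind as those showing that the analysis of competitive equilibria in [9] is tight.

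**Proposition 1.** For every $\varepsilon>0$, there is an assignment instance in which no envy-free allocation that is Pareto-efficient, or that allocates all the goods, is $(e^{-1/e}+\varepsilon)$-efficient.

*Proof.* There are $k$ premium goods and $n-k$ plain goods. For a small $\delta>0$, the first $k$ agents value these at $1$ and $\delta$, respectively, and the other agents value them at $1+\delta$ and $1$. The maximum NSW is at least $1$. All values are positive, so a Pareto-efficient allocation allocates all the goods, in which case every agent holds exactly one unit. Every agent strictly prefers the premium goods, so envy-freeness then forces each agent to hold $k/n$ units of them. The NSW is at most $(k/n+\delta)^{k/n}(1+\delta)$, which tends to $e^{-1/e}$ as $k/n\to1/e$ and $\delta\to0$. ∎

### 3.1 Envy-Free Allocations for Equal Budgets

Procedure 1 starts from an arbitrary allocation $\mathbf O$ and treats each bundle $O_j$ as a single divisible item. It uses only the matrix of values $a_{ij}=v_i(O_j)$.

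In the market of Hylland and Zeckhauser [13], an agent can buy one unit in total and can spend one unit of money. Money has no other use, so even an almost indifferent agent spends all of it on the goods she slightly prefers. This is the source of the loss in Proposition 1. Our menu ties the two limits together, so that an agent who spends more receives less in total. An agent then spends a lot only if she gains a lot from doing so.

> **Procedure 1: Envy-free reallocation of $n$ bundles**
>
> **Input:** a nonnegative $n\times n$ matrix $a$ and a parameter $\kappa>\kappa^*$.
>
> 1. Let $H=H_\kappa$, and choose $T\ge0$ with $H'(T)\ge1$, as in Lemma 1(a).
> 2. Let $D(p)$ be the set of all $y\ge0$ such that
> $$p\cdot y\le1\qquad\text{and}\qquad|y|+\sigma\,(p\cdot y)\le H(\sigma)\ \text{ for all }\sigma\in[0,T].$$
> 3. Let $p,x_1,\dots,x_n$ be an equilibrium from Lemma 3 for the functions $f_i(y)=a_i\cdot y$.
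> 4. **Return** the matrix $x$.

The constraint for $\sigma=0$ reads $|y|\le1$, and $H$ is continuous and positive on $[0,T]$. So this menu has the form required by Lemma 3, and the returned matrix is substochastic. The following lemma is the main step of the analysis. It bounds an agent's value from below by a quantity that is exponential in her spending.

**Lemma 4.** In Procedure 1, every agent $i$ satisfies
$$a_i\cdot x_i\ \ge\ a_{ii}\exp\big(p\cdot x_i-p_i-\kappa\big).$$

*Proof.* Let $s=p\cdot x_i$. Fix any $\theta$ with $0<\theta<\exp(s-p_i-\kappa)$, and let $y=\theta\,\mathbf 1_i$. The vector $y$ need not belong to the menu. We show that it strictly satisfies each constraint displayed in Step 2 that is tight at $x_i$.

If the constraint on spending is tight, then $s=1$, and $p\cdot y\le p_ie^{1-p_i}e^{-\kappa}\le e^{-\kappa}<1$.

Now suppose that the constraint for some $\sigma\in[0,T]$ is tight. The function $\tau\mapsto H(\tau)-|x_i|-\tau s$ is nonnegative on $[0,T]$ and vanishes at $\sigma$. If $\sigma<T$, its right derivative at $\sigma$ is nonnegative, which means that $s\le H'(\sigma)$. If $\sigma=T$, the same inequality holds because $s\le1\le H'(T)$. Using (2) and then (1),
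$$s\ \le\ \kappa+\ln H(\sigma)-\psi(\sigma)\ \le\ \kappa+\ln H(\sigma)-\ln(1+\sigma p_i)+p_i.$$
Hence
$$|y|+\sigma\,(p\cdot y)=\theta(1+\sigma p_i)<e^{s-p_i-\kappa}(1+\sigma p_i)\le H(\sigma).$$

The constraints that $y$ does not satisfy strictly form a compact family, and none of them is tight at $x_i$. So the slack of $x_i$ in these constraints is bounded away from zero, while the violation by $y$ is bounded. Every other constraint is satisfied by both $x_i$ and $y$. It follows that $(1-t)x_i+ty\in D(p)$ for some $t>0$. Since $x_i$ maximizes a linear function over $D(p)$, we get $a_i\cdot x_i\ge a_i\cdot y=\theta a_{ii}$. Letting $\theta$ tend to its upper bound completes the proof. ∎

**Lemma 5.** For every nonnegative $n\times n$ matrix $a$, there is a substochastic matrix $x$ such that
$$a_i\cdot x_i\ge a_i\cdot x_k\ \text{ for all }i,k,\qquad\text{and}\qquad\prod_ia_i\cdot x_i\ \ge\ (\rho^*)^n\prod_ia_{ii}.$$

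*Proof.* Run Procedure 1 with any $\kappa>\kappa^*$. All agents choose from the same menu, which gives the first property. By Lemma 4 and (3),
$$\prod_ia_i\cdot x_i\ \ge\ \exp\Big(\sum_ip\cdot x_i-\sum_ip_i-n\kappa\Big)\prod_ia_{ii}=e^{-n\kappa}\prod_ia_{ii}.$$
The substochastic matrices with the first property form a compact set, so we can take a limit point as $\kappa$ decreases to $\kappa^*$. ∎

We can now prove the guarantee that matches Theorem 1.

**Theorem 2.** Every instance with divisible goods and equal budgets has an envy-free $\rho^*$-efficient allocation. For rational inputs and every fixed $\varepsilon>0$, an envy-free $(\rho^*-\varepsilon)$-efficient allocation can be computed in polynomial time.

*Proof.* Let $\mathbf O$ maximize the NSW, apply Lemma 5 to $a_{ij}=v_i(O_j)$, and let $X_i=\sum_jx_{ij}O_j$. The column sums of $x$ are at most $1$, so $\mathbf X$ is an allocation. The row sums are at most $1$ and every $O_j$ fits in the common budget, so $\mathbf X$ is budget-feasible. Since $v_i(X_k)=a_i\cdot x_k$, it is envy-free and $\rho^*$-efficient.

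For the second claim we do not need to find an equilibrium. Following [10], we optimize directly over the envy-free allocations. With equal budgets, these form a polytope with polynomially many linear constraints. The NSW is concave, so the ellipsoid method [11] finds a point of this polytope whose NSW is within a factor $1-\varepsilon$ of the maximum over the polytope. By the first claim, this point is $(\rho^*-\varepsilon)$-efficient. ∎

By Lemma 2, for small enough $\varepsilon$ the computed allocation is Pareto-efficient up to a factor of $1/0.85<1.18$.

### 3.2 Envy-Free Lotteries for General Valuations

Lemma 5 does not depend on how the numbers $a_{ij}$ arise. In this subsection the goods may be divisible or indivisible, and each agent has an arbitrary nonnegative valuation $u_i$ over bundles, with value zero for the empty bundle. A *lottery* is a random allocation $\mathbf X$ with finite support. It is *ex-ante envy-free* if $\mathbb E[u_i(X_i)]\ge\mathbb E[u_i(X_k)]$ for all $i$ and $k$. Its NSW is the geometric mean of the expected values $\mathbb E[u_i(X_i)]$.

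**Theorem 3.** For every lottery $\mathbf O$, there is an ex-ante envy-free lottery $\mathbf X$ with $\mathrm{NSW}(\mathbf X)\ge\rho^*\cdot\mathrm{NSW}(\mathbf O)$. If the agents have arbitrary budgets and $u_i=v_i^{\max}$, then every outcome of $\mathbf X$ can be made budget-feasible. Neither statement holds with a constant larger than $\rho^*$.

*Proof.* Apply Lemma 5 to $a_{ij}=\mathbb E[u_i(O_j)]$. By the Birkhoff–von Neumann theorem, a substochastic matrix is a convex combination of partial matchings. Draw a partial matching from such a decomposition of $x$, and draw $\mathbf O$ independently. Give $O_j$ to the agent matched to $j$, and give nothing to the unmatched agents. Then $\mathbb E[u_i(X_k)]=a_i\cdot x_k$, which proves the first statement.

For the second statement, replace each bundle $X_k$ with $S_k^{\max}(X_k)$. This preserves its value for agent $k$ and does not increase its value for anyone else.

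For optimality, take the instances of Theorem 1 with indivisible goods and $u_i=v_i^{\max}$. After the replacement above, every agent holds at most one good. The assignment probabilities of an ex-ante envy-free lottery then form an envy-free allocation of the divisible instance with the same NSW, so Theorem 1 applies. ∎

## 4 Instances with Arbitrary Budgets

With unequal budgets, a lottery cannot in general be replaced by its average. An agent with a small budget can pick the best parts out of an averaged bundle, and so she may envy it even though she does not envy the lottery. We now show that this effect can remove the entire advantage of discarding goods.

In Proposition 1, the loss is caused by agents who are almost indifferent. Their envy is easy to eliminate, since it disappears as soon as the envied bundle no longer fills their budget. To prevent this, we give each envied agent goods of very different costs. Whatever she keeps, her most expensive remaining good fills the budgets of certain other agents, who then compare the rest of her bundle with their own. Each envied agent affects only a few others in this way, and the envied agents could try to affect the same few. We rule out such coordination by placing them at many levels of a tree.

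### 4.1 The Impossibility Result

Fix an integer $K\ge2$, and let $L=K^2$ and $R=\lceil(e-1)L\rceil$. Consider a complete $K$-ary tree of depth $L$, with its leaves numbered $1,\dots,K^L$ from left to right. There are two kinds of agents.

- **Owners.** Each internal node at depth $t\in\{0,\dots,L-1\}$ hosts $K^{L-t}$ owners, so each level hosts $K^L$ of them. Each owner $d$ has her own goods $g_{d,1},\dots,g_{d,K}$. The cost of $g_{d,k}$ is $K^{2\ell}$, where $\ell$ is the last leaf in the subtree of the $k$-th child of her node. She values each of her own goods at $1/K$ and every other good at $0$. Her budget is the total cost of all goods.

- **Observers.** Each leaf $\ell$ hosts $R$ observers with budget $K^{2\ell-1}$. Define the *weight* of a bundle $S$ as $w(S)=\frac1K\sum_{d,k}S_{g_{d,k}}$. Observer $r$ has the additive valuation
$$v_r(S)=\frac{c(S)}{B_r}+\frac{w(S)}K.$$

There is one additional good, of weight zero, whose cost is the sum of the observers' budgets. Giving each owner her own goods and filling the observers' budgets with the additional good gives every agent a value of $1$. So the maximum NSW is at least $1$.

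For the next two lemmas, fix an envy-free allocation $\mathbf X$, and let $y_d=v_d(X_d)\in[0,1]$ be the value of owner $d$.

**Lemma 6.** For every owner $d$, her node has a child such that every observer $r$ in the subtree of this child has $w(X_r)\ge y_d-2/K$.

*Proof.* If $d$ holds less than a $1/K$ fraction of each of her goods, then $y_d<1/K$ and any child works. Otherwise, let $k$ be the largest index such that she holds at least a $1/K$ fraction of $g_{d,k}$. Let $S$ be the restriction of $X_d$ to the goods $g_{d,1},\dots,g_{d,k-1}$. The good $g_{d,k}$ contributes at most $1/K$ to $y_d$, and each later good contributes at most $1/K^2$. Hence $w(S)\ge y_d-2/K$.

Let $r$ be an observer at a leaf $\ell$ in the subtree of the $k$-th child. Each good in $S$ costs at most $K^{2\ell-2}$, so $c(S)\le K^{2\ell-1}=B_r$. The good $g_{d,k}$ costs at least $K^{2\ell}$, so the part of it in $X_d$ costs at least $B_r$. We can therefore extend $S$ to a bundle $S'\le X_d$ of cost exactly $B_r$. Since $X_r$ is budget-feasible and $r$ does not envy $d$,
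$$1+\frac{w(X_r)}K\ \ge\ v_r(X_r)\ \ge\ v_r(S')\ \ge\ 1+\frac{w(S)}K.$$
Thus $w(X_r)\ge w(S)\ge y_d-2/K$. ∎

Let $\bar y$ be the average of $y_d$ over all owners, and let $\bar w$ be the average of $w(X_r)$ over all observers.

**Lemma 7.** $\bar w\ge\bar y-3/K$.

*Proof.* At each internal node $b$, select an owner with the highest value, denote this value by $y(b)$, and mark the child that Lemma 6 provides for her. Let $b_0,b_1,\dots,b_L$ be a uniformly random path from the root to a leaf. Define
$$Z=\max\{y(b_t):\ t<L\text{ and }b_{t+1}\text{ is the marked child of }b_t\},$$
with $Z=0$ if there is no such $t$. By Lemma 6, every observer at the leaf $b_L$ holds weight at least $Z-2/K$. Hence $\bar w\ge\mathbb E[Z]-2/K$.

Fix $\theta\in[0,1]$. Call step $t<L$ a *trial* if $y(b_t)>\theta$ and no earlier trial has succeeded, where a trial *succeeds* if the path moves to the marked child. Given the path so far, a trial succeeds with probability $1/K$. At most one trial succeeds, so the expected number of trials is at most $K$. If $Z\le\theta$, then no trial succeeds, and every step with $y(b_t)>\theta$ is a trial. Therefore
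$$\mathbb E\big[\#\{t<L:\ y(b_t)>\theta\}\big]\ \le\ K+L\cdot\Pr[Z>\theta].$$
Integrating over $\theta\in[0,1]$ gives $\sum_{t<L}\mathbb E[y(b_t)]\le K+L\cdot\mathbb E[Z]$.

Every level hosts the same number of owners, spread evenly over its nodes, so the left-hand side is at least $L\bar y$. Thus $\mathbb E[Z]\ge\bar y-K/L=\bar y-1/K$, and the lemma follows. ∎

**Theorem 4.** For every $\varepsilon>0$, there is an instance with divisible goods and unequal budgets in which no envy-free allocation is $(e^{-1/e}+\varepsilon)$-efficient.

*Proof.* Consider the instance above and any envy-free allocation $\mathbf X$. There are $LK^L$ owners and $RK^L$ observers, and the total weight of all goods is $LK^L$. Each owner $d$ holds weight at least $y_d$, so
$$L\bar y+R\bar w\le L.$$
Let $\lambda=L/(L+R)$ be the fraction of agents who are owners. The inequality gives $\bar w\le L/R\le1$. Together with Lemma 7, it also gives $\bar y\le\lambda+3/K$. Each observer $r$ has value at most $1+w(X_r)/K$. Applying the AM–GM inequality to each of the two groups,
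$$\mathrm{NSW}(\mathbf X)\ \le\ \bar y^{\,\lambda}\Big(1+\frac{\bar w}K\Big)^{1-\lambda}\ \le\ \Big(\lambda+\frac3K\Big)^{\lambda}\Big(1+\frac1K\Big).$$
As $K\to\infty$ we have $\lambda\to1/e$, so this bound tends to $e^{-1/e}$, while the maximum NSW is at least $1$. ∎

The same bound carries over to indivisible goods. Following [8], an allocation of indivisible goods is *EF1* if, for all agents $i$ and $k$, every nonempty set $S\subseteq X_k$ with $c(S)\le B_i$ contains a good $g$ such that $v_i(X_i)\ge v_i(S\setminus\{g\})$.

**Corollary 1.** For every $\varepsilon>0$, there is an instance with indivisible goods and budgets in which no EF1 allocation is $(e^{-1/e}+\varepsilon)$-efficient.

*Proof.* Take the instance of Theorem 4 and cut every good into $h$ identical indivisible pieces. Let $V=\max_i\sum_gv_i(g)$. Rounding a bundle down to whole pieces does not increase its cost and loses at most $V/h$ in value. So the maximum NSW of the new instance tends to that of the original one as $h\to\infty$. Moreover, every EF1 allocation of the pieces satisfies $v_i(X_i)\ge v_i^{\max}(X_k)-2V/h$, where $v_i^{\max}$ refers to the divisible instance.

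If an $(e^{-1/e}+\varepsilon)$-efficient EF1 allocation existed for every $h$, then a limit point of these allocations would be envy-free and $(e^{-1/e}+\varepsilon)$-efficient. This contradicts Theorem 4. ∎

### 4.2 Envy-Free Allocations for Arbitrary Budgets

The bound of Theorem 4 is attained by an ordinary competitive equilibrium. This is the guarantee of Garg et al. [9] adapted to budgets, and we include the short proof for completeness.

**Theorem 5.** Every instance with divisible goods and arbitrary budgets has an envy-free $e^{-1/e}$-efficient allocation.

*Proof.* Let $\mathbf O$ maximize the NSW. Apply Lemma 3 with $\mathcal C=\{(0,1,1)\}$ and $f_i(y)=v_i^{\max}\big(\sum_jy_jO_j\big)$, and let $X_i=S_i^{\max}\big(\sum_jx_{ij}O_j\big)$. This is a budget-feasible allocation. It is envy-free because
$$v_i^{\max}(X_k)\le f_i(x_k)\le f_i(x_i)=v_i(X_i).$$
The vector $\mathbf 1_i/\max\{1,p_i\}$ belongs to the menu, so $v_i(X_i)\ge v_i(O_i)/\max\{1,p_i\}$. By (3), $\sum_ip_i\le n$. Since $\ln\max\{1,p\}\le p/e$ for all $p\ge0$, we conclude that
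$$\sum_i\ln\frac{v_i(O_i)}{v_i(X_i)}\ \le\ \sum_i\frac{p_i}e\ \le\ \frac ne.\qquad∎$$

## 5 Conclusion and Open Problems

We have answered the question of Garbea et al. [8] on divisible goods with exact constants. Over all numbers of agents, envy-free allocations can guarantee a $\rho^*\approx0.857$ fraction of the maximum Nash welfare under equal budgets, and an $e^{-1/e}$ fraction under arbitrary budgets.

We do not determine the corresponding constant for deterministic EF1 allocations of indivisible goods. It is at least $1/2$ by [4, 14] and at most $e^{-1/e}$ by Corollary 1. A second question is computational. With unequal budgets, the envy constraints are no longer linear, and we do not know whether the guarantee of Theorem 5 can be approached in polynomial time. Finally, the budgets in Theorem 4 span a very large range. It would be interesting to know how the optimal fraction moves from $\rho^*$ to $e^{-1/e}$ as the ratio between the largest and the smallest budget grows.

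## Appendix: Proof of Lemma 2

We compare $H_\kappa$ on $[1,\infty)$ with functions of the form $F(\sigma)=z\,(\sigma+1+b/\sigma)$. Writing $t=1/\sigma\in(0,1]$, a direct calculation gives
$$\kappa+\ln F-\psi-F'=\big[\kappa-(z-1-\ln z)\big]+\big[\ln(1+t+bt^2)-t+zbt^2\big].\tag{6}$$

**The lower bound.** Let $\kappa=0.1625$, $z=0.54$, and $b=1/3$. The first bracket in (6) is positive, since $z-1-\ln z<0.157$. The function $\ln(1+t+t^2/3)-t+t^2/6$ vanishes at $0$ and has derivative $t^3/(9+9t+3t^2)\ge0$. Since $zb>1/6$, the second bracket is nonnegative. Hence $F'\le\kappa+\ln F-\psi$.

Next we check that $H_\kappa(1)\ge F(1)=1.26$. Otherwise, $1\le H_\kappa\le1.26$ on $[0,1]$. In this range $\ln H_\kappa\ge0.88\,(H_\kappa-1)$, by concavity and because $\ln1.26>0.88\cdot0.26$. Integrating (2) then gives
$$H_\kappa(1)-1\ \ge\ \kappa\cdot\frac{e^{0.88}-1}{0.88}>0.26,$$
a contradiction.

By comparison, $H_\kappa\ge F>1$ on $[1,\infty)$. Lemma 1(b) implies that $\kappa^*\le0.1625$, so $\rho^*\ge e^{-0.1625}>0.85$.

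**The upper bound.** Let $\kappa=0.14$, $z=5/9$, and $b=1/4$. The first bracket in (6) is negative, since $z-1-\ln z>0.143$. We also have
$$\ln(1+t+t^2/4)=2\ln(1+t/2)\le t-\frac{t^2}4+\frac{t^3}{12}\le t-\frac{t^2}6.$$
Since $zb<1/6$, the second bracket is nonpositive. Hence $F'\ge\kappa+\ln F-\psi$.

On $[0,1]$, the inequality $\ln H\le H-1$ gives $H_\kappa\le1+\kappa(e-1)<1.25=F(1)$, and in particular $H_\kappa'<1$. For $\sigma\ge1$, comparison gives $H_\kappa\le F$ wherever $H_\kappa$ is defined, and so
$$H_\kappa'\le\kappa+\ln F-\psi\le F'<1.$$
Lemma 1(a) implies that $\kappa^*\ge0.14$, so $\rho^*\le e^{-0.14}<0.87$. ∎

**The numerical value.** The estimate $\rho^*\approx0.857$ is numerical, and no proof above relies on it. It comes from continuing $F$ to a series in $1/\sigma$ that solves the differential equation in (2), with $\kappa=z-1-\ln z$ and $b=1/(2+2z)$, and matching this series with $H_\kappa$ at $\sigma=1$. This gives $z\approx0.5426$ and $\kappa^*\approx0.154$.
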